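\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathcal A}
\newcommand{\Ball}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\bbE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\alg}{\texttt{NetElim}}

\title{Optimal Query Bounds for Learning Nearest Neighbor Graphs\\ from Noisy Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many noisy distance queries are needed to recover the nearest neighbor graph of $n$ points in an unknown metric. Mason, Tripathy and Nowak obtained an $n\log n$ rate, times a noise factor, for balanced hierarchies of small separated clusters, and later an $n\log^2 n$ rate under bounded expansion. We assign each point a \emph{margin} $\gamma_j$ and give an algorithm that, with probability $1-\delta$, finds the graph in
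\[
O\Big(n\log n+\sum_j \gamma_j^{-2}\log\big(\tfrac n\delta\log(e+1/\gamma_j)\big)\Big)
\]
queries on every dataset of bounded expansion and every dataset in a normed space of fixed dimension. We show that $\Omega(\sum_j\gamma_j^{-2}\log(1/\delta))$ queries are necessary on each individual metric. For general metrics our guarantee depends on two packing numbers, which the algorithm need not know. If they are at most $B$ and $K$, and all gaps are at least $\Delta\ge 2^{-n}$, the algorithm attains the minimax complexity, which we show is $\Theta(Bn\log_B n+Kn(1+\Delta^{-2}\log(n/\delta)))$.
\end{abstract}

\section{Introduction}
Network delays and human similarity judgments are distances that can be observed only through noise. Often one wants to know just the closest item to each item. Two separate costs then arise. One must discover which pairs are plausible neighbors, and one must average away enough noise to decide among them. The triangle inequality can reduce both costs, and this paper determines by how much. The problem was posed by Mason, Tripathy and Nowak \cite{MTN19}.

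\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\textbf{Problem Statement:} An unknown metric on $n$ points is accessible through an oracle that returns an unbiased, noisy sample of any requested distance. Output the nearest neighbor of every point, with total error probability at most $\delta$, while minimizing the number of oracle calls.}}

\subsection{Related work}
The main result of \cite{MTN19} (Theorem 4.6) is a bound of $O(n\log(n)\overline{\Delta^{-2}})$ queries. It requires a balanced binary hierarchy of separated clusters with leaves of size $O(\log n)$. The factor $\overline{\Delta^{-2}}$ is the average of $\Delta_{j,k}^{-2}\log(n^2/(\delta\Delta_{j,k}))$ over pairs in a common leaf, where $\Delta_{j,k}$ is the suboptimality gap. The closest later work is by the same authors \cite{MTN21}. Their bandit cover tree learns the graph in $O(n\log^2 n)$ queries, times a noise factor, when the expansion constant is bounded. Its insertion routine tests distances against powers of two, so its cost depends on more than the nearest neighbor gaps.

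Without noise, the problem is solved in $O(n\log n)$ time in fixed-dimensional Euclidean space \cite{Cla83,Vai89}. The matching lower bound concerns running time in an algebraic model and does not count oracle calls. For doubling metrics, Har-Peled and Mendel \cite{HM06} give a bound logarithmic in the spread, and show that deterministic algorithms need $\binom n2$ queries if the spread is unrestricted. Reconstructing a tree of degree $b$ from exact distances takes $\Theta(bn\log_b n)$ queries \cite{KZZ03,BG23}.

We use several known ideas. Successive elimination is from \cite{EMM06}, and rounds of halving error appear in \cite{KKS13}. Sharing samples among nearby arms is the principle of zooming \cite{KSU08}. Nested nets and their spanners are from \cite{KL04,BKL06,GGN06}. Searching independently of the spread, by discarding a fraction of the candidates at each step, is from \cite{KL05,HM06,CG06}. Trying heavy branches first to gain a factor $\log b$ is used for trees in \cite{BG23}. Our bound for normed spaces adapts the kissing number argument for nearest neighbor graphs (see \cite{MTTV97}). The origins of our hard instances are given with their proofs.

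\subsection{Main contributions}
We propose an algorithm, \alg, whose only inputs are $n$ and $\delta$ and which is correct for every metric.
\begin{itemize}
\item Theorem~\ref{thm:main} bounds its cost on every metric. If the expansion constant is bounded and all gaps are at least $\Delta\ge2^{-n}$, the cost is $O(n\log n+n\Delta^{-2}\log(n/\delta))$. This removes a logarithmic factor from the rate of \cite{MTN21}, because the costs of search and of noise add instead of multiplying. The same bound holds for arbitrary point sets in fixed dimension, which need have neither clusters nor bounded expansion. Theorem 4.6 of \cite{MTN19} also follows, in sharper form (Corollary~\ref{cor:hier}).
\item Theorem~\ref{thm:instance} is a lower bound for each individual metric. In fixed dimension or under bounded expansion, it shows that \alg{} is optimal on every instance, up to a constant factor, as $\delta\to0$.
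\item Theorem~\ref{thm:minimax} determines the minimax complexity up to universal constants, over the whole range from near-linear to quadratic.
\end{itemize}
Section~\ref{sec:setup} defines the parameters, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:analysis} states the guarantees. The longer proofs are in the Appendix.

\section{Problem setup and summary of our approach}\label{sec:setup}
Identify the points with $[n]$, where $n\ge3$, and let $0<\delta\le 1/8$. A query of the pair $\{i,j\}$ returns $d_{i,j}$ plus independent, zero-mean, $1$-subGaussian noise. Each point $i$ is assumed to have a unique nearest neighbor $i^*$. Put
\[
r_i:=d_{i,i^*},\qquad g_{i,j}:=d_{i,j}-r_i .
\]
The triangle inequality gives $|r_i-r_u|\le d_{i,u}$. As in \cite{MTN19}, the \emph{gaps} are $\Delta_{i,j}:=g_{i,j}$ for $j\notin\{i,i^*\}$ and $\Delta_{i,i^*}:=\min_{j\notin\{i,i^*\}}g_{i,j}$. We define the \emph{margin} of $j$, and the cost of resolving a gap $x$, by
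\[
\gamma_j:=\min_{i\ne j}\min\{\Delta_{i,j},\Delta_{j,i}\},\qquad
\psi(x):=\frac1{x^2}\log\Big(\frac n\delta\log\big(e+\tfrac1x\big)\Big).
\]

A set is \emph{$s$-separated} if its pairwise distances under $d$ are at least $s$. Fix $c_0:=512$, and let $E$ be any set of unordered pairs. Let $\beta(E)$ and $\kappa(E)$ be the least integers, at least $3$, such that for all $j$ and all $s>0$,
\begin{align}
&\text{$s$-separated subsets of }\{i\ne j:\{i,j\}\notin E,\ d_{i,j}\le c_0s\}\text{ have size at most }\beta(E),\label{eq:beta}\\
&\text{$s$-separated subsets of }\{i\ne j:\{i,j\}\notin E,\ g_{i,j}\le c_0s\}\text{ have size at most }\kappa(E).\label{eq:kappa}
\end{align}
Thus $3\le\beta(E)\le\kappa(E)\le n$. The main case is $E=\emptyset$, for which we write $\beta$ and $\kappa$. Here $\beta$ is an ordinary packing number, while $\kappa$ counts separated points that almost have $j$ as their nearest neighbor. The set $E$ is used only in the analysis, to pay individually for pairs where the geometry is bad. Implied constants are universal unless stated otherwise.

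Our approach keeps, for each $i$, an active set $\A_i$ of possible nearest neighbors, and halves the estimation error in every round. At error level $s$, points within distance about $s$ share their measurements. The cost is then controlled differently in two regimes.
\begin{itemize}
\item Above the noise level, one sample per pair is enough. The work lies in grouping nearby points without paying for every scale.
\item Below the noise level, the cost per pair grows geometrically from round to round. A point $j$ is compared with at most $\kappa$ representatives per round, and only until $s$ falls below a constant multiple of $\gamma_j$. Its last round dominates its cost.
\end{itemize}

\section{Algorithm}\label{sec:alg}
\alg{} (Algorithm~\ref{alg:main}) first builds nested nets with \texttt{BuildNets} (Algorithm~\ref{alg:nets}), which calls \texttt{Locate} (Algorithm~\ref{alg:locate}). It then shrinks the active sets. The notation is explained below. If inaccurate samples make a step undefined, the algorithm halts with an arbitrary output.

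\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $n$, confidence $\delta$
\STATE Run \texttt{BuildNets}. Let $L\ge0$ be least with $N_L=\{1\}$. Set $\A_i\leftarrow[n]\setminus\{i\}$ for all $i$.
\FOR{$\ell=L-1,L-2,\dots$}
\STATE Call $i$ \emph{open} if $|\A_i|>1$. If no point is open, \textbf{return} $\A_1,\dots,\A_n$.
\IF{$\ell\ge0$}
\STATE For open $i$ and $j\in\A_i$, set $\tilde d_{i,j}\leftarrow D_{a_\ell(i),a_\ell(j)}$, probing if needed.
\ELSE
\STATE Mark all open points unassigned.
\WHILE{some open point $u$ is unassigned}
\STATE Make $u$ a \emph{leader}, and measure $\{u,j\}$ for all $j\in\A_u$.
\STATE Assign to $u$ both itself and every unassigned open $i\in\A_u$ with $\hat d^{\,\ell}_{u,i}\le2s_\ell$.
\ENDWHILE
\STATE For open $i$ with leader $u$, and $j\in\A_i$, set $\tilde d_{i,j}\leftarrow\hat d^{\,\ell}_{u,j}$, measuring if needed.
\ENDIF
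\STATE For open $i$, set $\A_i\leftarrow\{j\in\A_i:\tilde d_{i,j}\le\min_{k\in\A_i}\tilde d_{i,k}+9s_\ell\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\texttt{BuildNets}}\label{alg:nets}
\begin{algorithmic}[1]
\STATE Insert point $1$ with level $h(1)\leftarrow\infty$.
\FOR{$j=2,\dots,n$}
\STATE Let $U$ be the shortest path metric of the graph of probed pairs within $N_0$, with lengths $D$.
\STATE $p\leftarrow\texttt{Locate}(j)$
\FOR{$\ell=0,1,2,\dots$ until $j$ is inserted}
\STATE Probe $\{j,v\}$ for every $v\in N_\ell$ with $D_{j,p}+U_{p,v}\le160s_\ell$.\label{line:local}
\STATE If one such $v$ has $D_{j,v}\le s_\ell$, insert $j$ with parent $v$ and level $h(j)\leftarrow\ell-1$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\texttt{Locate}$(j)$}\label{alg:locate}
\begin{algorithmic}[1]
\STATE $V\leftarrow N_0$. Throughout, $\mu$ is the least $D_{j,u}$ over the points $u$ tested so far.
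\WHILE{$V\ne\emptyset$}
\STATE Find the least $\rho\ge0$ for which some $u\in V$ has $|\Ball_V(u,\rho)|>|V|/2$. Test this $u$.\label{line:half}
\STATE $R\leftarrow\mu/24$
\WHILE{$V\neq\emptyset$ and $\mu\ge2R$}
\STATE Test a point $u\in V$ that maximizes $|\Ball_V(u,R)|$.\label{line:sweep}
\ENDWHILE
\ENDWHILE
\RETURN a tested point $p$ with $D_{j,p}=\mu$
\end{algorithmic}
\end{algorithm}

\subsection{Confidence bounds}
Let $\sigma:=\sqrt{2\log(2n^2/\delta)}$ and $s_\ell:=2^{\ell+3}\sigma$ for $\ell\in\mathbb Z$. To \emph{probe} $\{i,j\}$ is to take one sample and store that sample plus $3\sigma$ as $D_{i,j}$. No pair is probed twice. To \emph{measure} $\{i,j\}$ in round $\ell<0$ is to store as $\hat d^{\,\ell}_{i,j}$ the mean of
\[
T_\ell:=\big\lceil 2s_\ell^{-2}\log(4n^2\ell^2/\delta)\big\rceil
\]
fresh samples. No pair is measured twice in a round. We set $D_{i,i}=\hat d^{\,\ell}_{i,i}=0$. For the analysis, imagine that all these samples are drawn in advance for all pairs.

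\begin{lemma}\label{lem:good}
There is an event $\G$ of probability at least $1-\delta$ on which, for all $i\neq j$ and $\ell<0$,
\[
d_{i,j}+2\sigma\le D_{i,j}\le d_{i,j}+4\sigma,\qquad |\hat d^{\,\ell}_{i,j}-d_{i,j}|\le s_\ell .
\]
On $\G$, $D$ is a metric, and $d_{i,j}>D_{i,j}/2$ whenever $D_{i,j}>s_0$.
\end{lemma}
\begin{proof}
A mean of $T$ samples errs by more than $x$ with probability at most $2e^{-Tx^2/2}$. There are fewer than $n^2/2$ pairs, so the failure probability is at most $\delta/2+\sum_{t\ge1}\delta/(4t^2)<\delta$. For distinct $i,j,k$ we have $D_{i,k}\le d_{i,j}+d_{j,k}+4\sigma\le D_{i,j}+D_{j,k}$. The last claim holds because $s_0=8\sigma$.
\end{proof}

\subsection{Computing the nets}
Each inserted point $j$ has a permanent level $h(j)\ge-1$. For $\ell\ge0$, let $N_\ell$ be the set of inserted points of level at least $\ell$. Let $a_\ell(j)$ be the first point of $N_\ell$ on the chain of parents starting at $j$, so that $a_\ell(j)=j$ if $j\in N_\ell$.

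\texttt{Locate} finds an approximate nearest neighbor of a new point $j$ within $N_0$. It keeps a candidate set $V$, and we write $\Ball_V(u,\rho):=\{v\in V:U_{u,v}\le\rho\}$. To \emph{test} $u$ is to probe $\{j,u\}$ and update
\begin{equation}\label{eq:test}
V\leftarrow\{v\in V:\ D_{j,u}/2<U_{u,v}<3D_{j,u}\}.
\end{equation}

\begin{lemma}\label{lem:nets}
On $\G$, the following hold after each insertion, for all $\ell\ge0$.
\begin{enumerate}
\item[(a)] Distinct $u,v\in N_\ell$ have $D_{u,v}>s_\ell$. In particular, $N_\ell$ is $(s_\ell/2)$-separated.
\item[(b)] Each inserted $j\ne1$ has a parent $v$ with $h(v)>h(j)$ and $D_{j,v}\le s_{h(j)+1}$, and $\{j,v\}$ has been probed.
\item[(c)] All distinct $u,v\in N_\ell$ with $D_{u,v}\le20s_\ell$ have been probed.
\end{enumerate}
For every $E$, \texttt{BuildNets} probes $O(\beta(E)\,n\log_{\beta(E)}n)$ pairs outside $E$.
\end{lemma}

\subsection{Computing the active sets}
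In a round $\ell\ge0$, both endpoints of a pair are replaced by their ancestors in $N_\ell$. In a round $\ell<0$, each open point borrows the measurements of a nearby leader. The active sets are kept slightly larger than elimination requires. They then contain every pair needed to choose separated leaders, so no further search is needed.

\begin{lemma}\label{lem:active}
On $\G$, every point $i$ that is open at the start of round $\ell$ satisfies, at its end,
\begin{equation}\label{eq:inv}
\{j\ne i:g_{i,j}\le s_\ell\}\subseteq\A_i\subseteq\{j\neq i:g_{i,j}\le17s_\ell\}.
\end{equation}
The initial sets satisfy \eqref{eq:inv} with $\ell=L$. For $\ell<0$, the leaders of round $\ell$ are $s_\ell$-separated, and every open point is within $3s_\ell$ of its leader.
\end{lemma}

\section{Analysis}\label{sec:analysis}
The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

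\subsection{Complexity of \alg}
\begin{theorem}\label{thm:main}
For every metric, with probability at least $1-\delta$, \alg{} returns the nearest neighbor graph after
\begin{equation}\label{eq:main}
O\Big(\beta n\log_\beta n+\kappa\sum_{j=1}^n\big(1+\psi(\gamma_j)\big)\Big)
\end{equation}
queries. On the same event, for every set $E$ of pairs, the number of queries is also
\begin{equation}\label{eq:mainE}
O\Big(\beta(E)n\log_{\beta(E)}n+\kappa(E)\sum_{j=1}^n\big(1+\psi(\gamma_j)\big)+\sum_{\{i,j\}\in E}\big(1+\psi(\Delta_{i,j})+\psi(\Delta_{j,i})\big)\Big).
\end{equation}
\end{theorem}
Taking $E$ to be all pairs gives $O(n^2+\sum_{i\ne j}\psi(\Delta_{i,j}))$. So the guarantee is never worse, up to constants, than that of running successive elimination separately for each point.

\subsection{Gains on structured data}
The \emph{expansion constant} is the least $c\ge2$ such that doubling the radius of a ball centered at a data point multiplies its number of data points by at most $c$. The \emph{doubling constant} is the least $\lambda\ge2$ such that each ball is covered by $\lambda$ balls of half its radius. Let $\Phi:=\max_ir_i/\min_ir_i$, which is at most the spread of the metric.

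\begin{lemma}\label{lem:geometry}
\begin{enumerate}
\item[(i)] If the points lie in an $m$-dimensional normed space, then $\kappa\le2^{O(m)}$.
\item[(ii)] If the expansion constant is $c$, then $\kappa\le c^{O(1)}$.
\item[(iii)] If the doubling constant is $\lambda$, then $\beta\le\lambda^{O(1)}$ and $\kappa\le\lambda^{O(1)}\log_2(2\Phi)$.
\end{enumerate}
\end{lemma}
For fixed $m$ or $c$, the bound \eqref{eq:main} is therefore $O(n\log n+\sum_j\psi(\gamma_j))$, with no dependence on the spread. For fixed $\lambda$ it is $O(n\log n+\log(2\Phi)\sum_j(1+\psi(\gamma_j)))$.

Next consider the hierarchical data of \cite{MTN19}. The clusters form a complete binary tree whose leaves are clusters of size $\nu\ge2$, and every cluster $\C$ satisfies
\begin{equation}\label{eq:cluster}
d_{i,k}\ge2d_{i,j}+6\sqrt{2\log(4n^2/\delta)}\qquad\text{for all } i,j\in\C,\ k\notin\C .
\end{equation}
\begin{corollary}\label{cor:hier}
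On such data, with probability at least $1-\delta$, \alg{} returns the nearest neighbor graph in
\[
O\Big(n\log n+n\nu+\sum_{\text{leaves }\C}\ \sum_{j\ne k\in\C}\psi(\Delta_{j,k})\Big)
\]
queries.
\end{corollary}
For $\nu=O(\log n)$ this gives the bound of Theorem 4.6 of \cite{MTN19}, where each pair is understood to cost at least one sample. The term $\log(1/\Delta_{j,k})$ there is improved to $\log\log(1/\Delta_{j,k})$.

\subsection{Lower bounds and optimality}
In this subsection the noise is standard Gaussian, and algorithms may be randomized. An algorithm is \emph{$\delta$-correct} on a class of metrics if, on each of them, it halts with the right graph with probability at least $1-\delta$.

\begin{theorem}\label{thm:instance}
Let an algorithm be $\delta$-correct on all $n$-point metrics with unique nearest neighbors. On every such metric its expected number of queries is at least
\[
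\log\Big(\frac1{2.4\delta}\Big)\sum_{j=1}^n\gamma_j^{-2}.
\]
The same bound holds for any $Q$ such that, on this metric, the algorithm halts correctly within $Q$ queries with probability at least $1-\delta$. If the algorithm is only required to be $\delta$-correct on subsets of Euclidean $\R^m$, both statements hold on those sets after dividing the bound by $1+\kappa$.
\end{theorem}
Thus \alg{} is within a factor $O(\kappa)$ of optimal on each instance as $\delta\to0$. This already holds for $\delta\le1/n$ if all margins lie in $[2^{-n},1]$, since \eqref{eq:main} is then $O(\kappa\log(1/\delta)\sum_j\gamma_j^{-2})$. In that regime, knowing in advance that the data are Euclidean of fixed dimension can save only a constant factor.

The next theorem shows that the search term, the factor $\kappa$, and the $\log n$ inside $\psi$ are all needed in the worst case.

\begin{theorem}\label{thm:minimax}
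There is a universal constant $B_0$ with the following property. Let $B_0\le B\le K\le n$ and $\Delta\ge2^{-n}$. Consider the class of $n$-point metrics with $\beta\le B$, $\kappa\le K$ and all gaps at least $\Delta$. Among algorithms that are $\delta$-correct on this class, the optimal worst-case expected number of queries is
\[
\Theta\Big(Bn\log_Bn+Kn\Big(1+\frac{\log(n/\delta)}{\Delta^2}\Big)\Big).
\]
\end{theorem}
The instances that force the second term have doubling constant $O(1)$ and $\log\Phi=\Theta(K)$. Hence the factor $\log(2\Phi)$ in our bound for doubling metrics is also necessary.

\section{Conclusion}
The cost of learning a nearest neighbor graph is the sum of a search cost and a noise cost. We determined both in the minimax sense, and showed that for bounded $\kappa$ the margins govern the noise cost of each instance. The results concern query counts only. The constants are large, and we report no experiments. When $\kappa$ is large, \alg{} need not be optimal on each instance. For example, many clusters separated by only a small constant factor may be handled better by Theorems 4.4 and 4.5 of \cite{MTN19}. Alternating queries between the two algorithms, each with confidence $\delta/2$, attains twice the smaller of their bounds. We leave open whether some algorithm is nearly optimal on every metric.

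\appendix
\section*{Appendix}
\section{Proofs of the upper bounds}\label{app:upper}
All statements about the algorithm in this appendix are made on the event $\G$.

\subsection{Helper lemmas}
\begin{lemma}\label{lem:spanner}
Suppose (a)--(c) of Lemma~\ref{lem:nets} hold. Then the chain of parents from an inserted point $u$ to $a_\ell(u)$ has $D$-length at most $2s_\ell-s_0$. Moreover, $D\le U\le2D$ on $N_0$.
\end{lemma}
\begin{proof}
Levels increase strictly along the chain, so by (b) its length is at most $s_0+\dots+s_\ell=2s_\ell-s_0$.

Since $D$ is a metric, $U\ge D$. Let $u,v\in N_0$ be distinct. If $D_{u,v}\le16s_0$, then $U_{u,v}=D_{u,v}$ by (c). Otherwise choose $\ell\geq1$ with $8s_\ell<D_{u,v}\le16s_\ell$. The $D$-distance between $a_\ell(u)$ and $a_\ell(v)$ is at most $D_{u,v}+4s_\ell\le20s_\ell$, so these points coincide or form a probed pair. Both chains lie in $N_0$. Hence $U_{u,v}\le D_{u,v}+8s_\ell\le2D_{u,v}$.
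\end{proof}

\begin{lemma}\label{lem:locate}
Suppose (a)--(c) hold before $j$ is inserted. Then \texttt{Locate}$(j)$ returns a point $p$ with $D_{j,p}\le2D_{j,v}$ for all $v\in N_0$. It probes $O(\beta(E)\log_{\beta(E)}n)$ pairs outside $E$.
\end{lemma}
\begin{proof}
A test removes the tested point, so the procedure terminates. Each $v\in N_0$ is removed by the test of some $u$. Put $x=D_{j,u}$. By \eqref{eq:test} and Lemma~\ref{lem:spanner}, either $D_{u,v}\le x/2$ or $D_{u,v}\ge3x/2$. In both cases $D_{j,v}\ge x/2\ge D_{j,p}/2$.

Call an iteration of the outer loop a \emph{stage}, and suppose there are $q$ stages. In stage $k$, let $W_k$ be the initial size of $V$, let $R_k$ be the value of $R$, and let $t_k$ be the number of tests in line~\ref{line:sweep}. After the first test, $V$ always lies within $U$-distance less than $3\mu$ of a tested point attaining $\mu$. Therefore
\begin{equation}\label{eq:diam}
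D_{j,v}<4\mu\quad\text{and}\quad U_{v,v'}<6\mu\qquad\text{for all }v,v'\in V.
\end{equation}
A stage $k<q$ has $t_k\ge1$ and ends with $\mu<2R_k$. At that moment $V$ has $U$-diameter less than $12R_k$. Also $R_{k+1}<R_k/12$.

\emph{Claim 1: $W_{k+1}\le W_k/2$ for $k<q$.} If the test in line~\ref{line:half} gives $D_{j,u}\ge2\rho$, it removes $\Ball_V(u,\rho)$, which is more than half of $V$. Otherwise $24R_k<2\rho$, so the set left at the end of the stage has $U$-diameter less than $\rho$. By minimality of $\rho$, it has at most $W_k/2$ points.

\emph{Claim 2: $W_{k+2}\le W_k/t_k$ for $k\le q-2$.} Every test in line~\ref{line:sweep} of stage $k$, except the last, has $D_{j,u}\ge2R_k$ and so removes $\Ball_V(u,R_k)$. The $t_k$ balls, each taken at the time it is chosen, are thus disjoint. Their sizes are nonincreasing, so the last has at most $W_k/t_k$ points. That ball had maximum size. From then on, every ball $\Ball_V(v,R_k)$ with $v\in V$ has at most $W_k/t_k$ points. After stage $k+1$, the set $V$ has $U$-diameter less than $12R_{k+1}<R_k$, so it is such a ball.

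\emph{Claim 3: at most $\beta(E)$ of the $t_k$ tests probe pairs outside $E$.} As above, each of these tests except the last removes its ball. So any two tested points $u,v$ have $U_{u,v}>R_k$. By (a) and Lemmas~\ref{lem:good} and~\ref{lem:spanner}, $d_{u,v}>D_{u,v}/2>R_k/4$. By \eqref{eq:diam}, each tested point is within $96R_k$ of $j$. Apply \eqref{eq:beta} with $s=R_k/4$, noting that $384\le c_0$.

Write $b=\beta(E)$. Claims 1 and 2 give $q\le1+\log_2n$ and $\prod_{k\le q-2}t_k\le n^2$. Concavity of the logarithm gives $\min\{t,b\}\le1+b\log_bt$ for $t\ge1$. The number of probes outside $E$ is therefore at most
\[
q+\sum_{k=1}^q\min\{t_k,b\}\le2q+2b\log_bn+2b=O(b\log_bn),
\]
where we used $3\le b\le n$ and $\log_2n\le b\log_bn$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nets}}
\begin{proof}
Properties (a)--(c) hold when only point $1$ is inserted. Suppose they hold before the insertion of $j$. For $v\in N_0$, Lemmas~\ref{lem:spanner} and~\ref{lem:locate} give
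\begin{equation}\label{eq:eight}
D_{j,v}\le D_{j,p}+U_{p,v}\le3D_{j,p}+2D_{j,v}\le8D_{j,v}.
\end{equation}
So at step $\ell$, line~\ref{line:local} of \texttt{BuildNets} probes every $v\in N_\ell$ with $D_{j,v}\le20s_\ell$. The loop thus stops at the first $\ell$ for which some $v\in N_\ell$ has $D_{j,v}\le s_\ell$. Such an $\ell$ exists because point $1$ lies in every net. The point $j$ joins exactly $N_0,\dots,N_{\ell-1}$, which preserves (a)--(c). Separation under $d$ follows from Lemma~\ref{lem:good}.

Lemma~\ref{lem:locate} accounts for the probes of \texttt{Locate}. A pair $\{j,v\}\notin E$ probed in line~\ref{line:local} has $d_{j,v}\le160s_\ell$ by \eqref{eq:eight}, where $0\le\ell\le\min\{h(j)+1,h(v)\}$. If $h(v)>h(j)$, charge the pair to $j$ and put $k=h(j)+1$. Otherwise charge it to $v$ and put $k=h(v)$. In each case $k$ is determined by the charged point. The other endpoint lies in the final net $N_k$, within $160s_k$ of the charged point. By \eqref{eq:beta} with $s=s_k/2$, each point receives at most $\beta(E)$ charges of each kind. So there are at most $2\beta(E)n$ such pairs.
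\end{proof}

\subsection{Proof of Lemma~\ref{lem:active}}
\begin{proof}
Every point is within $2s_L$ of point $1$, so the initial sets satisfy \eqref{eq:inv} with $\ell=L$. Consider round $\ell$ and write $s=s_\ell$. A point that is open now was open in all earlier rounds. By induction it satisfies \eqref{eq:inv} for $\ell+1$.

We first show that $|\tilde d_{i,j}-d_{i,j}|\le4s$ for open $i$ and $j\in\A_i$. If $\ell\ge0$, Lemma~\ref{lem:spanner} gives $|\tilde d_{i,j}-D_{i,j}|\le4s-2s_0$, and Lemma~\ref{lem:good} gives $|D_{i,j}-d_{i,j}|\le s_0/2$. If $\ell<0$, the leader $u$ of $i$ has $d_{u,i}\le\hat d^{\,\ell}_{u,i}+s\le3s$. Hence $|\hat d^{\,\ell}_{u,j}-d_{i,j}|\le s+3s$. This includes the case $j=u$.

Since $i^*\in\A_i$, it follows that $|\min_{k\in\A_i}\tilde d_{i,k}-r_i|\le4s$. If $g_{i,j}\le s$, then $j$ is in the old set $\A_i$ and $\tilde d_{i,j}\le r_i+5s$, so $j$ survives. If $j$ survives, then $d_{i,j}\le\tilde d_{i,j}+4s\le r_i+17s$. This proves \eqref{eq:inv}.

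Finally, suppose leader $u$ is chosen before leader $v$ and $d_{u,v}<s$. Then $g_{u,v}<s$, so $v\in\A_u$. Also $\hat d^{\,\ell}_{u,v}\le2s$. Thus $v$ would have been assigned to $u$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By \eqref{eq:inv}, $i^*$ never leaves $\A_i$, and no point remains open once $17s_\ell$ is below the smallest gap. So the algorithm halts with the correct graph. It suffices to prove \eqref{eq:mainE}, since \eqref{eq:main} is the case $E=\emptyset$. Probes of pairs in $E$ cost at most $|E|$ in total. Lemma~\ref{lem:nets} bounds the other probes of \texttt{BuildNets}. At the start of round $\ell$, every open $i$ and every $j\in\A_i$ satisfy
\begin{equation}\label{eq:34}
g_{i,j}\le\Delta_{i,j}\le34s_\ell .
\end{equation}
For $j=i^*$ this uses the fact that $\A_i$ has a second element.

\emph{Rounds $\ell\ge0$.} A probed pair consists of distinct points $u=a_\ell(i)$ and $v=a_\ell(j)$, with $i$ open and $j\in\A_i$. We have $d_{u,v}\le d_{i,j}+4s_\ell$ and $r_u\ge r_i-2s_\ell$. Hence $g_{u,v}\le40s_\ell\le40s_k$, where $k:=\min\{h(u),h(v)\}\ge\ell$. Both points lie in $N_k$, which is $(s_k/2)$-separated.

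Suppose $\{u,v\}\notin E$. If $h(v)=k$, charge the pair to $v$. By \eqref{eq:kappa}, $v$ receives at most $\kappa(E)$ such pairs over all rounds. Otherwise $h(u)=k$, and we charge the pair to $u$. The parent of $u$ shows that $r_u\le2s_k$, so $d_{u,v}\le42s_k$. By \eqref{eq:beta}, $u$ receives at most $\beta(E)$ such pairs. As no pair is probed twice, these rounds make at most $2\kappa(E)n$ queries outside $E$.

\emph{Rounds $\ell<0$.} We claim that for every $x>0$,
\begin{equation}\label{eq:geom}
\sum_{\ell<0:\ 40s_\ell\ge x}T_\ell=O(\psi(x)).
\end{equation}
Since $s_\ell\le4\sigma$, the quantity rounded up in $T_\ell$ is at least $1/16$, so rounding costs a constant factor. In the range of the sum, $|\ell|\le\log_2(320\sigma/x)=O(\frac n\delta\log(e+1/x))$. The terms $s_\ell^{-2}$ form a geometric series with sum $O(x^{-2})$. This proves \eqref{eq:geom}.

Each pair measured in round $\ell$ has the form $\{u,j\}$, where $u$ is the leader of an open point $i$, possibly $i=u$, and $j\in\A_i$. From \eqref{eq:34} and $d_{u,i}\le3s_\ell$ we get $\gamma_j\le34s_\ell$ and $g_{u,j}\le40s_\ell$. In fact $\Delta_{u,j}\le40s_\ell$: if $j=u^*$, apply \eqref{eq:34} to the open point $u$.

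Charge such a pair outside $E$ to $j$. The leaders are $s_\ell$-separated, so by \eqref{eq:kappa} the point $j$ receives at most $\kappa(E)$ pairs per round. By \eqref{eq:geom}, their total cost over all rounds is $O(\kappa(E)\psi(\gamma_j))$. A pair $\{u,j\}\in E$ is measured only when $40s_\ell\ge\min\{\Delta_{u,j},\Delta_{j,u}\}$, so it costs $O(\psi(\Delta_{u,j})+\psi(\Delta_{j,u}))$. Adding the contributions gives \eqref{eq:mainE}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:geometry}}
\begin{proof}
Fix $j$ and $s$, and let $S$ be an $s$-separated set of points $i\neq j$ with $d_{i,j}\le r_i+c_0s$.

(i) Place $j$ at the origin. By comparing volumes, at most $(4c_0+1)^m$ points of $S$ have norm at most $2c_0s$. Let $x,y\in S$ be distinct with $\|x\|\ge\|y\|>2c_0s$. Then $\|x-y\|\ge r_x\ge\|x\|-c_0s$, so
\[
\Big\|\frac{\|y\|}{\|x\|}x-y\Big\|\ge\|x-y\|-(\|x\|-\|y\|)\ge\|y\|-c_0s\ge\frac{\|y\|}2 .
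\]
The unit vectors in the directions of these points are thus at mutual distance at least $1/2$. By comparing volumes, there are at most $5^m$ of them.

(ii) Write $\Ball(i,\rho)$ for the set of data points within distance $\rho$ of $i$. For the points $i\in S$ with $r_i\le s$, the balls $\Ball(i,s/3)$ are disjoint subsets of $\Ball(j,(c_0+2)s)$. That ball lies in $\Ball(i,(2c_0+3)s)$, so each small ball holds at least a $c^{-O(1)}$ fraction of it. There are thus $c^{O(1)}$ such points. Among the remaining points of $S$, if any, let $i$ have the largest $r_i$. All of them lie in $\Ball(i,2(c_0+1)r_i)$. This ball has $c^{O(1)}$ points because $\Ball(i,r_i/2)=\{i\}$.

(iii) Applying the doubling property a constant number of times shows that a $\rho$-separated subset of a ball of radius $O(\rho)$ has $\lambda^{O(1)}$ points. This bounds $\beta$, and also the number of $i\in S$ with $r_i\le s$. Split the rest of $S$ into at most $\log_2(2\Phi)$ classes of the form $\rho\le r_i<2\rho$. Each class is $\rho$-separated and lies within $2(c_0+1)\rho$ of $j$.
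\end{proof}

\subsection{Proof of Corollary~\ref{cor:hier}}
\begin{proof}
Condition \eqref{eq:cluster} has three consequences. The diameter of a cluster is at most half that of its parent. If $i\in\C$ and $k\notin\C$, then $d_{i,k}\ge\operatorname{diam}\C$. If $i$ and $k$ lie in different leaves, then $r_i\le d_{i,k}/2$.

Give the leaves height $0$, and let $E$ consist of the pairs that share a cluster of height at most $11$. Then $|E|=O(n\nu)$. We claim that $\kappa(E)\le2^{12}$. Let $S$ be a nonempty $s$-separated set as in \eqref{eq:kappa}. Each $i\in S$ lies outside the leaf of $j$, so $d_{i,j}\le2g_{i,j}\le2^{10}s$. The smallest cluster $P$ containing $S\cup\{j\}$ has height at least $12$, and some $i\in S$ lies in the child of $P$ that does not contain $j$. So both children have diameter at most $2^{10}s$. Each of the $2^{12}$ clusters twelve levels below $P$ then has diameter at most $s/2$, and contains at most one point of $S$. This proves the claim.

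If $i$ and $k$ lie in different leaves, then $\Delta_{i,k}\ge6\sqrt{2\log(4n^2/\delta)}$, so $\psi(\Delta_{i,k})=O(1)$. Hence $\sum_j\psi(\gamma_j)$ is at most $O(n)$ plus twice the sum of $\psi(\Delta_{j,k})$ over ordered pairs within leaves. Substituting into \eqref{eq:mainE} finishes the proof.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:instance}}
\begin{proof}
We use the change of measure inequality of \cite[Lemma 1]{KCG16}. In our setting it says the following. Suppose an algorithm with a bounded number of queries samples each pair $e$ an expected $w_e$ times under $d$. Then for any metric $d'$ and any event $F$ determined by the run,
\[
\tfrac12\sum_ew_e(d_e-d'_e)^2\ge\mathrm{kl}\big(\mathbb P_d(F),\mathbb P_{d'}(F)\big),
\]
where $\mathrm{kl}$ is the binary relative entropy. We also use $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$, from the same paper.

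Truncate the algorithm after $Q$ queries, and let $F$ be the event that it has halted and output the graph of $d$. If $d'$ has unique nearest neighbors and a different graph, then $\mathbb P_{d'}(F)\le\delta$. For $Q$ as in the theorem, we obtain
\begin{equation}\label{eq:kl}
\tfrac12\sum_ew_e(d_e-d'_e)^2\ge\log(1/(2.4\delta)).
\end{equation}
Letting $Q\to\infty$ instead gives \eqref{eq:kl} for the untruncated algorithm, whose expected cost we may assume finite. Metrics with pairwise distinct distances are dense among all metrics on $[n]$. By continuity, \eqref{eq:kl} therefore holds for every metric $d'$ in which some $i$ has a point strictly closer than $i^*$.

Fix $j$ and take $\tau$ slightly larger than $\gamma_j$. We build such a $d'$ by changing only the distances to $j$, each by at most $\tau$. A positive function $f(a)=d'_{j,a}$ on $[n]\setminus\{j\}$ defines a metric exactly when
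\begin{equation}\label{eq:row}
|f(a)-f(b)|\le d_{a,b}\le f(a)+f(b)\qquad\text{for all }a,b\ne j .
\end{equation}
By the definition of $\gamma_j$, one of three cases applies.
\begin{enumerate}
\item $\gamma_j=\Delta_{i,j}$ with $j\ne i^*$. Since $\gamma_j<d_{i,j}$, we may assume $t:=\tau/d_{i,j}<1$. Put $f(a)=(1-t)d_{j,a}+td_{i,a}$. The conditions \eqref{eq:row} are convex in $f$, so they hold. Distances change by at most $td_{i,j}=\tau$, and $d'_{i,j}=d_{i,j}-\tau<r_i=d'_{i,i^*}$.
\item $\gamma_j=\Delta_{i,j}$ with $j=i^*$. Put $f(a)=d_{j,a}+\tau$. Then \eqref{eq:row} holds, and a second nearest neighbor of $i$ becomes strictly closer to $i$ than $j$ is.
\item $\gamma_j=\Delta_{j,k}$ with $k\ne j^*$. Put $f(a)=\min\{d_{j,a}+\tau,\ d_{j,k}+d_{k,a}\}$. This function is $1$-Lipschitz and lies between $d_{j,a}$ and $d_{j,a}+\tau$, so \eqref{eq:row} holds. Moreover $f(k)=d_{j,k}<f(j^*)$.
\end{enumerate}
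Letting $\tau\downarrow\gamma_j$ in \eqref{eq:kl} gives $\frac12\sum_{e\ni j}w_e\ge\gamma_j^{-2}\log(1/(2.4\delta))$. Summing over $j$ counts each pair twice and proves the bound.

In Euclidean space, put $\gamma'_j:=\min_{i\ne j}\Delta_{i,j}$. Cases 1 and 2 can be realized by moving $j$ a distance $\tau$ directly toward or away from $i$. Configurations with distinct distances are again dense. This gives the bound with $\gamma'_j$ in place of $\gamma_j$. Now $\gamma_j\ge\min\{\gamma'_j,\gamma'_{j^*}\}$. By \eqref{eq:kappa} with small $s$, each point is the nearest neighbor of at most $\kappa$ points. Hence $\sum_j\gamma_j^{-2}\le(1+\kappa)\sum_j(\gamma'_j)^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
For the upper bound, note that $x/\log x$ is increasing for $x\ge3$. Also $\psi(\gamma_j)\le\psi(\Delta)=O(\Delta^{-2}\log(n/\delta))$, since $\Delta\ge2^{-n}$. So \eqref{eq:main} is at most a constant times the claimed rate. Stopping \alg{} when it exceeds this budget keeps it $\delta$-correct on the class and bounds its expected cost.

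The lower bound follows from the next two lemmas. Each constructs metrics with integer distances and unique nearest neighbors, and then multiplies all distances by $\Delta$. This makes every gap at least $\Delta$ and leaves $\beta$ and $\kappa$ unchanged. Throughout, $B_0$ is sufficiently large, and hence so is $n$.

The first construction hides points among the leaves of a known tree, as in \cite{KZZ03,BG23}. We give a direct counting proof that allows errors and covers all degrees.

\begin{lemma}\label{lem:search}
An algorithm that is $\delta$-correct on the class of Theorem~\ref{thm:minimax} makes $\Omega(Bn\log_Bn)$ expected queries on some member, even if the oracle is exact.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $b=\lfloor B/4\rfloor$ and $m=\lfloor\log_b(n/4)\rfloor$. Then $m\ge1$ and $m\ge\frac13\log_Bn$. Each point has a word in $[b]^m$ and a position in $\R$. For each word there are two fixed \emph{anchors}, at positions $0$ and $1$. The other $p=n-2b^m\ge n/2$ points have positions $3,3^2,\dots,3^p$ and unknown words. The distance between points with the same word is the difference of their positions. If their words have longest common prefix of length $q<m$, their distance is $M^{n+m-q}$, where $M=4c_0$.

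Distances between groups of equal words form an ultrametric and exceed all group diameters, so this is a metric. A point with positive position has as its unique nearest neighbor the next lower point of its group. The nearest neighbor of an anchor at $0$ is the anchor at $1$. Following edges from any point therefore leads to an anchor with its word. So the $b^{mp}$ assignments of words give distinct graphs.

To bound $\kappa$, fix $j$, $s$ and a set $S$ as in \eqref{eq:kappa}. By the proof of Lemma~\ref{lem:geometry}(i), $S$ has $O(1)$ points in the group of $j$. Any other $i\in S$ has $r_i\le d_{i,j}/2$, so $d_{i,j}\le2c_0s$. Let $q$ be the least common prefix length of such a point with $j$. Two points that share a prefix of length $q+1$ are at distance at most $M^{n+m-q-1}\le2c_0s/M<s$. All these points share their first $q$ letters, so there are at most $b$ of them. Thus $\beta\le\kappa\le b+O(1)\le B$.

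\emph{Counting.} Suppose the expected cost is at most $Q_0$ on each instance, and truncate at $Q=\lfloor4Q_0\rfloor$ queries. By Markov's inequality the success probability is still at least $1/2$. An algorithm with exact answers can simulate the noise. Fixing all randomness gives a deterministic algorithm that succeeds on at least $b^{mp}/2$ assignments. It has at least that many transcripts.

For $1\le q\le m$, let $G_q$ join two points if their words share a prefix of length $q$ and they are either both anchors or a pair already queried. Initially $G_q$ has $b^q+p$ components, and it always has at least $b^q$. For a new query, let $q_0$ be the largest $q$ for which its endpoints are connected in $G_q$, or $0$ if there is none. The earlier transcript determines $q_0$. The answer is determined by the true common prefix length $q_1\ge q_0$. The query merges two components in each of $G_{q_0+1},\dots,G_{q_1}$. Hence the numbers $q_1-q_0$ determine the transcript and have sum at most $mp$. Padding them with zeros to length $Q$, we get
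\[
\frac{b^{mp}}2\le\binom{Q+mp}{mp}\le\Big(e\Big(1+\frac Q{mp}\Big)\Big)^{mp}.
\]
So $Q\ge mp\,(b/(2e)-1)=\Omega(Bn\log_Bn)$.
\end{proof}

The second construction combines the geometrically growing scales of the example in \cite{HM06} with bandit instances of the type used in \cite{MT04}.

\begin{lemma}\label{lem:noise}
An algorithm that is $\delta$-correct on the class of Theorem~\ref{thm:minimax} makes $\Omega(Kn(1+\Delta^{-2}\log(n/\delta)))$ expected queries on some member with doubling constant $O(1)$ and $\log\Phi=\Theta(K)$.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $b=\lfloor K/c_1\rfloor$ for a large universal constant $c_1\ge3$. Form $\lfloor n/(2b+1)\rfloor$ blocks, each with $b$ \emph{sources} and $b+1$ \emph{targets}. Add the at most $2b$ leftover points to the first block as targets. The total number $p$ of sources is at least $n/6$.

In a block, number the targets $0,1,2,\dots$ and place target $k$ at position $2^{k+1}\le2^{3b+1}$ on a line. This defines the distances between targets. Give the sources $a$ of the block distinct radii $R_a\in\{2^{3b+2},\dots,2^{4b+1}\}$. Each source also has a hidden label $\theta_a\in\{0,\dots,b\}$. Two sources of a block are at distance $R_a+R_{a'}$. The distance from source $a$ to target $k$ of its block is
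\[
R_a+1\ \text{ if }k=0,\qquad R_a\ \text{ if }k=\theta_a\ge1,\qquad R_a+2\ \text{ otherwise.}
\]
Points in blocks number $z\ne z'$ are at distance $M|z-z'|$, where $M=2^{4b+4}$.

The triangle inequalities within a block hold because distances between targets lie in $[2,\min_aR_a]$ and distances from source $a$ to targets lie in $[R_a,R_a+2]$. Those between blocks hold because each block has diameter less than $M$. Nearest neighbors are unique, and that of source $a$ is target $\theta_a$. So the graph determines $\theta$.

Map target $k$ of block $z$ to $zM+2^{k+1}$, and source $a$ of block $z$ to $zM+R_a$. This map into $\R$ changes each distance by a factor of at most $3$, so the doubling constant is $O(1)$. Also $\log\Phi=\Theta(b)$. Lemma~\ref{lem:geometry}(iii) gives $\beta=O(1)\le B$ and $\kappa\le c_1b\le K$, provided $c_1$ and $B_0$ are large enough.

\emph{The posterior at termination.} Scale the distances by $\Delta$. Draw the labels independently, with $\mathbb P(\theta_a=0)=1/2$ and $\mathbb P(\theta_a=k)=1/(2b)$ for $1\le k\le b$. Let $T$ be the number of queries. It suffices to bound $\bbE T$ under this prior, and we may assume it is finite.

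For $1\le k\le b$, let $\Lambda_{a,k}$ be the likelihood ratio of mean $\Delta R_a$ against mean $\Delta(R_a+2)$, computed from all samples taken between source $a$ and target $k$ of its block. It equals $1$ if the pair was never queried. The law of each pair depends on at most one label. Given the run, the labels are therefore independent, and the posterior odds of $\theta_a\ne0$ are $o_a:=\frac1b\sum_{k=1}^b\Lambda_{a,k}$.

Let $I=\{a:\theta_a=0\}$. Let $F$ be the event that the output is correct, its posterior probability is at least $1-4\delta$, and $|I|\ge p/2$. The posterior error probability has mean at most $\delta$. Markov's inequality then gives $\mathbb P(F)\ge1-\delta-\frac14-\frac12\ge\frac18$. On $F$ the true labels have posterior probability at least $1-4\delta$, so
\[
1+\sum_{a\in I}o_a\le\prod_{a\in I}(1+o_a)\le\frac1{1-4\delta}\le1+8\delta .
\]
That is,
\begin{equation}\label{eq:odds}
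\sum_{a\in I}\sum_{k=1}^b\Lambda_{a,k}\le8\delta b\qquad\text{on }F.
\end{equation}

\emph{Counting queries.} Since $8\delta\le1$, \eqref{eq:odds} shows that on $F$ at most $b$ of these $|I|b$ pairs are unqueried. Hence $\bbE T\ge\frac18(p/2-1)b=\Omega(Kn)$.

Next put $Z:=-\sum_{a\in I}\sum_{k=1}^b\log\Lambda_{a,k}$. The inequality of arithmetic and geometric means, applied to \eqref{eq:odds}, gives
\[
Z\ge|I|\,b\log\frac{|I|}{8\delta}\ge\frac{pb}2\log\frac p{16\delta}\qquad\text{on }F.
\]
Condition on $\theta$. Each pair in the sum defining $Z$ has true mean $\Delta(R_a+2)$, so each of its samples adds $2\Delta^2$ to $Z$ in expectation. Wald's identity gives $\bbE Z\le2\Delta^2\,\bbE T$. Also, $e^{-Z}$ is a stopped nonnegative martingale started at $1$. So $\bbE\max\{-Z,0\}\le\bbE e^{-Z}\le1$. Combining these facts,
\[
2\Delta^2\,\bbE T\ge\bbE Z\ge\frac{pb}{16}\log\frac p{16\delta}-1=\Omega\big(Kn\log(n/\delta)\big).\qedhere
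\]
\end{proof}

The larger of the bounds in Lemmas~\ref{lem:search} and~\ref{lem:noise} is at least half their sum. This completes the proof of Theorem~\ref{thm:minimax}.

\end{document}
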